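# Treating Interference as Self-Interference: Efficient Energy-Delay Power Control Without Message Passing

Claude

*Autonomous unpublished manuscript*

*Abstract*—A single SINR report does not distinguish multiuser interference from self-interference. This work asks what happens in the energy-delay power control game of Zappone, Sanguinetti, and Debbah if every link attributes all of its interference to itself. This changes one factor in the best-response equation. For strictly concave efficiency functions with non-increasing elasticity, the resulting asynchronous algorithm converges to a unique power vector in every network. The elasticity condition is also necessary for this uniqueness. Whenever the game has a Nash equilibrium, the limit meets the quality-of-service constraints, uses no more power on any link than that equilibrium, and is weakly Pareto optimal. It is Pareto optimal if the network is irreducible. Every anonymous local rule whose outcomes are all weakly Pareto optimal must agree with this one. With reciprocal cross gains, a feasible limit minimizes a weighted sum of the costs, with explicit weights evaluated at the limit. With approximately reciprocal gains, and zero arrival rates and service targets, the worst-case loss in this sum is exactly Specht's ratio, about 6% at 3 dB of asymmetry. Finally, when the Nash equilibrium exists, a variant of the algorithm attains the optimal worst-case trade-off between approximate equilibrium and approximate weak Pareto optimality.

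## I. INTRODUCTION

Large wireless networks need power control algorithms that save energy and limit delay with very little signaling. The algorithm of [1] is of this kind. Each transmitter receives its own signal to interference plus noise ratio (SINR) and minimizes its own energy-delay cost, and the network converges to a Nash equilibrium (NE). Since no link accounts for the harm it causes, the NE can be worse for every user than another feasible allocation.

The SINR model of [1], [2] includes self-interference, which represents effects such as hardware distortion. A transmitter subtracts this term from the total disturbance implied by its SINR and treats the remainder as noise [1, Eq. (21)]. Errors in this step are examined in [1, Fig. 6] as a nuisance. However, a link that overestimates its own distortion sees less benefit in raising its power, which may help its neighbors. Is there, then, a deliberate misattribution that makes the network efficient? This work shows that there is one, and that no essentially different local rule has the same property.

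### A. Literature review

The usual remedy for an inefficient equilibrium is pricing [3], possibly with prices exchanged among the links [4]. Other approaches avoid this exchange. In [5], linear conjectures sustain Pareto-optimal points of linearly coupled games, provided the belief parameters are suitably configured. Payoff-based learning makes efficient outcomes stochastically stable in finite games [6]. The closest wireless work is [7]. It optimizes a common received power in a single-receiver network with a known number of users, and proves Pareto optimality under a convexity condition on the utility region.

The solution concept that arises here is Roemer's multiplicative Kantian equilibrium [8], at which no player wishes all actions to be scaled by a common factor. Its efficiency is Roemer's result, and his argument is used below. See [9] for recent work on this concept, [10] for sufficient conditions for uniqueness of a related one, and [11] for learning in symmetric games. These works do not provide an algorithm for heterogeneous interference networks.

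The convergence proof of [1] uses standard interference functions [12]. That framework does not apply here, because the new response need not be increasing in the interference. It is replaced by the two-sided scalability of Sung and Leung [13].

### B. Contributions and outline

Under the assumptions on the efficiency function stated in Section II, the following results are obtained.

• An algorithm using the same feedback as [1] converges globally and asynchronously, with no weak-interference assumption. A feasible limit is weakly Pareto optimal, and the limit is feasible whenever the NE exists. Condition (19) of [1], introduced there as sufficient for a unique NE, is necessary and sufficient for the Kantian equilibrium to be unique in all networks that have one.

• The worst-case Pareto gap of any anonymous local rule is determined by networks of two identical links. This identifies the proposed rule as the only efficient one, and gives the exact worst-case gap of the algorithm of [1].

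• In reciprocal networks, a feasible limit minimizes a weighted sum of the costs, with weights evaluated at the limit. A bound is given for nearly reciprocal networks, and it is sharp when arrival rates and quality-of-service (QoS) targets vanish.

• If the NE exists, then for each $a>1$ a variant reaches an $a$-approximate equilibrium with Pareto gap at most $a/(a-1)$. Even a centralized scheme cannot guarantee a smaller factor.

Section II gives the model, and Section III develops the algorithm. Section IV compares local rules with centralized control. Section V evaluates the bounds, and Section VI concludes. The longer proofs are in the Appendices.

## II. SYSTEM MODEL

There are $K$ links, with transmit powers $\mathbf p=(p_1,\dots,p_K)$ and SINRs

$$\gamma_k=\frac{\alpha_kp_k}{T_k},\qquad T_k=\sigma_k^2+\phi_kp_k+I_k,\qquad I_k(\mathbf p)=\sum_{j\ne k}\beta_{k,j}p_j, \tag{1}$$

where $\alpha_k,\sigma_k^2>0$ and $\phi_k,\beta_{k,j}\ge0$. The network is *irreducible* if the directed graph of its positive cross gains is strongly connected. All parameters may differ among links. The index $k$ is dropped when a single link is considered.

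### A. Metrics

With the communication rate normalized to one, the cost of [1] is

$$c(p,I)=\frac{\rho}{S(\gamma)-\lambda}+\frac{p+P_C}{S(\gamma)}. \tag{2}$$

Here $S$ is the efficiency function, $\lambda\ge0$ the arrival rate, $\rho>0$ the delay weight, and $P_C>0$ the circuit power. For $\lambda=0$, (2) is the inverse energy efficiency with circuit power $P_C+\rho$.

Given a power limit $P_{\max}>0$ and a QoS target $\theta\ge0$, a pair $(p,I)$ is *admissible* if $0<p\le P_{\max}$, $S\ge\theta$, and $S>\lambda$. A vector $\mathbf p$ is *feasible* if every pair $(p_k,I_k(\mathbf p))$ is admissible. Its costs are written $c_k(\mathbf p)$. Unless stated otherwise, the following hold for each link.

**A1)** $S$ is continuous, strictly increasing, and strictly concave on $[0,\infty)$, and twice differentiable on $(0,\infty)$. It satisfies $S(0)=0$ and $S(\gamma)/\gamma\to0$ as $\gamma\to\infty$. Some $\gamma$ with $\phi\gamma<\alpha$ has $S(\gamma)>\max\{\theta,\lambda\}$.

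**A2)** The elasticity $\eta(\gamma)=\gamma S'(\gamma)/S(\gamma)$ is non-increasing.

*Remark 1:* Since $S^2\eta'=SS'-\gamma (S')^2+\gamma SS''$, A2 is condition (19) of [1]. It holds for $1-e^{-\delta\gamma}$, for $\log(1+\gamma)$, and for concave powers of $\gamma$. By A1, $0<\eta<1$.

On the range $S>\lambda$, define

$$L=P_C+\frac{\rho S}{S-\lambda},\qquad H=P_C+\frac{\rho S^2}{(S-\lambda)^2},\qquad M=\eta\,(p+H). \tag{3}$$

Both $L$ and $H$ are positive and non-increasing in $\gamma$. As a function of $(p,\gamma)$, the cost satisfies

$$c=\frac{p+L}{S},\qquad S\,dc=p\,d\ln p-M\,d\ln\gamma. \tag{4}$$

The *Pareto gap* of a feasible vector is

$$\Gamma(\mathbf p)=\sup_{\mathbf q\text{ feasible}}\ \min_k\frac{c_k(\mathbf p)}{c_k(\mathbf q)}\ \ge 1.$$

The vector is *weakly Pareto optimal* if $\Gamma(\mathbf p)=1$. It is *Pareto optimal* if no feasible vector lowers one cost without raising another.

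## III. DISTRIBUTED POWER CONTROL

### A. Problem formulation

An SINR report gives the transmitter one equation, $\alpha p/\gamma=\omega+\phi p$. In [1], it is solved for the external disturbance $\omega=\sigma^2+I$. Suppose instead that the link sets $\omega=\sigma^2$, as if it were alone, and solves for its self-interference coefficient. It obtains $\phi+I/p$, and so predicts that power $tp$ would cost $c(tp,tI)$.

Call $t>0$ admissible if $(tp,tI)$ is admissible. A feasible vector is a *Kantian equilibrium* if, for each link, $t=1$ minimizes $c(tp,tI)$ over the admissible $t$.

The derivative of $\ln\gamma$ in $\ln p$ is $\sigma^2/T$ along the ray $(tp,tI)$, and $(\sigma^2+I)/T$ at fixed $I$. By (4), the respective stationarity conditions are

$$pT=\sigma^2M \qquad\text{and}\qquad pT=(\sigma^2+I)M. \tag{5}$$

Denote their roots in $p$ by $\bar p(I)$ and $\bar p^{N}(I)$. With $\gamma_\theta=S^{-1}(\theta)$ and $P_{\min}(I)=\gamma_\theta(\sigma^2+I)/(\alpha-\phi\gamma_\theta)$, set

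$$\Phi=\min\{P_{\max},\max\{P_{\min},\bar p\}\},\qquad N=\min\{P_{\max},\max\{P_{\min},\bar p^{N}\}\}. \tag{6}$$

Thus $N$ is the update of [1], and $\Phi$ is the proposed one.

### B. Analysis of the response

A function $f:[0,\infty)\to(0,\infty)$ is *two-sided scalable* if $f(I')<tf(I)$ whenever $t>1$ and $I/t\le I'\le tI$. Define

$$G=\frac{pT}{\sigma^2M}=\frac{T}{\sigma^2\eta\,(1+H/p)}. \tag{7}$$

*Lemma 1:* For every $I\ge0$, each equation in (5) has exactly one root with $S>\lambda$. Moreover:

1) $\Phi\le N$, both functions are two-sided scalable, and $N$ is non-decreasing.

2) For an admissible pair, $t=1$ minimizes $c(tp,tI)$ over the admissible $t$ if and only if $p=\Phi(I)$. The minimizer is then unique. An equivalent condition is

$$G<1\ \Rightarrow\ p=P_{\max},\qquad G>1\ \Rightarrow\ S=\theta. \tag{8}$$

3) For an admissible pair, $p$ is a best response to $I$ if and only if $p=N(I)$.

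*Proof:* The equations in (5) read $G=1$ and $G^N=1$, where

$$G^N=\frac{\sigma^2G}{\sigma^2+I}=\frac1{(1-\phi\gamma/\alpha)\,\eta\,(1+H/p)}.$$

Fix $I$. By A2, both functions increase strictly on the half-line of powers with $S>\lambda$. At its lower end $H/p\to\infty$, so both tend to zero. For large $p$, $H/p\to0$ and $\eta$ is bounded away from one, so $G\ge G^N>1$. Hence the roots exist, are unique, and satisfy $\bar p\le\bar p^N$.

The main step is the identity

$$pT-\sigma^2M=pI+\phi p^2+\sigma^2(1-\eta)p-\sigma^2\eta H. \tag{9}$$

Let $p=\bar p(I)$, and replace $(p,I)$ by $(tp,I')$ with $t>1$ and $I/t\le I'\le tI$. Since $I'\ge I/t$, the first term on the right does not decrease, and neither does the second. Since $I'\le tI$, the SINR increases. Therefore the third term increases strictly, and $\eta H$ does not increase. Thus $G(tp,I')>1$, which gives $\bar p(I')<t\bar p(I)$.

As a function of $(p,\gamma)$, $G^N$ is strictly increasing in $p$ and non-decreasing in $\gamma$. It therefore increases under the same replacement, and it is non-increasing in $I$ at fixed $p$. So $\bar p^N$ is two-sided scalable and non-decreasing. The same is true of positive constants, and of $P_{\min}$ unless it vanishes and can be omitted. Minima and maxima preserve these properties, which proves 1).

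Along a ray, the derivative of the cost has the sign of $G-1$, and $G$ increases strictly by (7). The admissible $t$ form an interval. Hence $t=1$ is optimal exactly when (8) holds, and it is then the only minimizer. Condition (8) says that $p$ is the projection of $\bar p$ onto $[P_{\min},P_{\max}]$. This proves 2). The same argument with $G^N$ at fixed $I$ proves 3). ∎

### C. Convergence and efficiency

In an *asynchronous iteration*, every link updates infinitely often. It may use an outdated measurement of $I_k$, provided the measurement times tend to infinity.

*Lemma 2:* Let each $f_k$ be two-sided scalable, with $\Phi_k\le f_k\le N_k$. Then the system $p_k=f_k(I_k(\mathbf p))$ has exactly one positive solution, and every asynchronous iteration from a positive vector converges to it. Let $\mathbf p^N$ be the solution for $f_k=N_k$. The solution for any such $\{f_k\}$ is componentwise at most $\mathbf p^N$, and it is feasible if $\mathbf p^N$ is.

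*Proof:* See Appendix A. ∎

By Lemma 1, the game has an NE exactly when $\mathbf p^N$ is feasible, and the NE is then $\mathbf p^N$.

*Proposition 1:* Under A1 and A2, every asynchronous iteration of $p_k\leftarrow\Phi_k(I_k)$ from a positive vector converges to the same point $\mathbf p^\star\le\mathbf p^N$. This point is feasible whenever the game has an NE. If feasible, it is the unique Kantian equilibrium and is weakly Pareto optimal. If the network is also irreducible, it is Pareto optimal.

*Proof:* All claims except efficiency follow from Lemmas 1 and 2. For efficiency, the argument of [8] applies. Let $\mathbf p$ and $\mathbf q$ be feasible, and let link $k$ attain $t=\min_jq_j/p_j$. Then $q_k=tp_k$ and $I_k(\mathbf q)\ge tI_k(\mathbf p)$. Hence $t$ is admissible for link $k$, and

$$c_k(\mathbf q)\ge c_k\big(tp_k,tI_k(\mathbf p)\big), \tag{10}$$

with equality only if $I_k(\mathbf q)=tI_k(\mathbf p)$. For $\mathbf p=\mathbf p^\star$, the right side is at least $c_k(\mathbf p^\star)$. This proves weak Pareto optimality.

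Suppose no cost is larger at $\mathbf q$ than at $\mathbf p^\star$. Then $t=1$ by Lemma 1, and equality holds in (10) for every $k$ with $q_k=p_k^\star$. For such a link, $\beta_{k,j}>0$ forces $q_j=p_j^\star$. Irreducibility gives $\mathbf q=\mathbf p^\star$. ∎

The assumption on the elasticity cannot be weakened.

*Proposition 2:* Let $S$ satisfy A1 with $\lambda=\theta=0$, but not A2. Then some symmetric two-link network with efficiency function $S$ and $\lambda=\theta=0$ has at least two Kantian equilibria.

*Proof:* See Appendix B. ∎

### D. Distributed implementation

---
**Algorithm 1** Treating interference as self-interference

**Initialize** each $p_k\in(0,P_{\max,k}]$;

**repeat**, asynchronously at each link $k$:

1. Obtain $\gamma_k$ and set $I_k=\alpha_kp_k/\gamma_k-\phi_kp_k-\sigma_k^2$;
2. With $I_k$ fixed, solve $G_k(p,I_k)=1$ for $\bar p_k$ by bisection;
3. Set $p_k=\min\{P_{\max,k},\max\{P_{\min,k},\bar p_k\}\}$.

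---

The only additional quantity needed relative to [1] is the link's own noise power. In return, $\phi_k$ need not be known. A link may set it to zero and count $\phi_kp_k$ as part of $I_k$. Appendix A permits such a diagonal term, and the cost along each ray is unchanged, so a feasible $\mathbf p^\star$ remains the limit.

*Remark 2:* It is essential to hold $I$ fixed in Step 2, rather than the inferred coefficient $\phi+I/p$. With the latter choice, a QoS-limited link with $\phi=0$ and constant interference iterates $p\leftarrow\gamma_\theta\sigma^2/(\alpha-\gamma_\theta I/p)$. The slope at the fixed point is $-I/\sigma^2$. Simply inserting the inferred coefficient into the algorithm of [1] is therefore unstable for this link once interference exceeds noise.

## IV. COMPARISON WITH CENTRALIZED POWER CONTROL

### A. Efficiency of local rules

The *type* of a link is the list $(S,\lambda,\theta,\rho,P_C,P_{\max},\alpha,\phi,\sigma^2)$. An *anonymous local rule* assigns to each type a set of admissible pairs $(p,I)$ at which the link is at rest. An *outcome* is a power vector at which all links are at rest. Both $p=N(I)$ and $p=\Phi(I)$ define such rules. Schemes that rely on identifiers, or on signaling through the history of the powers, are not covered.

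For an admissible pair, let

$$r(p,I)=\sup_{t\text{ admissible}}\frac{c(p,I)}{c(tp,tI)}.$$

As in selfish routing [14], the simplest networks are the worst ones.

*Proposition 3:* For an anonymous local rule, the supremum of $\Gamma$ over all networks and outcomes equals the supremum of $r$ over all types and rest pairs. In particular, all outcomes are weakly Pareto optimal if and only if every rest pair satisfies $p=\Phi(I)$.

*Proof:* By (10), $\Gamma(\mathbf p)\le\max_kr_k(p_k,I_k(\mathbf p))$. Conversely, given a rest pair $(p,I)$, join two links of that type by the gains $\beta_{1,2}=\beta_{2,1}=I/p$. Then $(p,p)$ is an outcome, and $(tp,tp)$ is feasible for every admissible $t$. The gap of this outcome is thus at least $r(p,I)$. The last claim follows from Lemma 1. ∎

*Lemma 3:* If $(p,I)$ is admissible and $p\ge\Phi(I)$, then $r(p,I)\le1+p/L$.

*Proof:* Either $p=P_{\max}$ or $G\ge1$, so no admissible $t>1$ lowers the cost. For $t\le1$ the SINR does not increase, so the cost is at least the current value of $L/S$. The claim follows from (4). ∎

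*Corollary 1:* Consider all networks whose links share given $S$, $\rho$, $P_C$, and $\theta>\lambda$. The supremum of the Pareto gap of the NE is

$$1+\frac{\eta}{1-\eta}\cdot\frac HL,\qquad\text{evaluated at }\gamma_\theta. \tag{11}$$

*Proof:* Let $p=N(I)$ be admissible. If $p>\bar p^N$, then $p=P_{\min}=\Phi(I)$ and $r=1$. Otherwise $G^N\le1$, so $p\le\eta H/(1-\eta)$. Now $H/L=(P_C+\rho z^2)/(P_C+\rho z)$ increases in $z=S/(S-\lambda)\ge1$. Hence both factors in (11) are non-increasing in $\gamma$, and Lemma 3 gives the upper bound.

For the lower bound, fix $\gamma>\gamma_\theta$. Take $\alpha=1$, $\phi=0$, $p=\eta H/(1-\eta)\le P_{\max}$, and $I=p/\gamma-\sigma^2$. Then $p=N(I)$. With $t=\sigma\to0$, the SINR of $(tp,tI)$ tends to $\gamma$ and its cost tends to $L/S$. Thus $r\to1+p/L$. Let $\gamma\downarrow\gamma_\theta$ and apply Proposition 3. ∎

### B. Weighted-sum cost

Pareto optimality does not say how the links are traded against each other. For nearly reciprocal gains, this can be made explicit. With all quantities evaluated at $\mathbf p^\star$, define

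$$w_k=\sigma_k^2S_k\min\{1,G_k\},\qquad b_k=\frac{p_kI_k}{w_kc_k},\qquad B=\max\{1,b_1,\dots,b_K\}.$$

By (8), $w_k=\sigma_k^2S_k$ unless link $k$ is at maximum power. So, with equal noise and no link at maximum power, each cost per bit is weighted by the throughput delivered at $\mathbf p^\star$. Specht's ratio [15] is

$$\kappa(\Lambda)=\frac{(\Lambda-1)\,\Lambda^{1/(\Lambda-1)}}{e\ln\Lambda}\quad(\Lambda>1),\qquad\kappa(1)=1.$$

*Proposition 4:* Suppose $\mathbf p^\star$ is feasible and $\beta_{k,j}\le\Lambda\beta_{j,k}$ for all $j\neq k$, where $\Lambda\ge1$. Then every feasible $\mathbf q$ satisfies

$$\sum_kw_kc_k(\mathbf q)\ge\Big[1-B\Big(1-\frac1{\kappa(\Lambda)}\Big)\Big]\sum_kw_kc_k(\mathbf p^\star). \tag{12}$$

Moreover:

1) If $\Lambda=1$, then $\mathbf p^\star$ globally minimizes both $\sum_kw_kc_k(\mathbf q)$ and $\sum_kw_kc_k(\mathbf p^\star)\ln c_k(\mathbf q)$.

2) If $S_k>\theta_k$ and $\gamma_kS_k'\le S_k-\lambda_k$ at $\mathbf p^\star$ for all $k$, then $B=1$. The weighted sum at $\mathbf p^\star$ is then within the factor $\kappa(\Lambda)$ of its minimum.

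3) The conditions in 2) hold whenever all $\lambda_k=\theta_k=0$. Over this class of networks, the factor $\kappa(\Lambda)$ cannot be improved.

*Proof:* See Appendix C. ∎

*Remark 3:* The weights depend on $\mathbf p^\star$, so Proposition 4 does not solve the centralized problem of [1]. It does give an unweighted bound. Suppose the gains are reciprocal, the noise powers are equal, no link is at maximum power, $S_k\le1$, and $\theta_k\ge\theta>0$. Then $\theta\le w_k/\sigma^2\le1$, so the total cost at a feasible $\mathbf p^\star$ is within $1/\theta$ of the minimum.

The NE has no such bound for any $\theta\in(0,1)$. Take two links with $S=1-e^{-\gamma}$, $\lambda=\phi=0$, unit cross gains, and large power limits. Put $P=P_C+\rho$ and $\Pi=\eta P/(1-\eta)$. Fix $\gamma_1>\gamma_\theta$, $p_1=\Pi(\gamma_1)$, and any $p_2\ge\Pi(\gamma_\theta)$. Choose $\alpha_1,\alpha_2$ so that the SINRs are $\gamma_1$ and $\gamma_\theta$. This is the NE, and its total cost exceeds $p_2$, which is arbitrarily large. Yet for $1<z<\gamma_1/\gamma_\theta$ and $\sigma\to0$, the vector $\sigma(p_1,zp_2)$ is feasible and has total cost at most $2P/\theta+o(1)$.

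### C. Incentives

Some links can be worse off at $\mathbf p^\star$ than at the NE. For instance, with two unconstrained links and one-way interference, the victim lowers its power while the interferer does not. This loss can be limited.

For $a>1$, call a feasible vector an *$a$-equilibrium* if no link can reduce its cost by a factor greater than $a$ through an admissible unilateral change. Let $U(I)$ be the root in $p$ of $(a-1)p=L(\gamma(p,I))$, and set

$$\Phi^a=\max\{\Phi,\min\{U,N\}\}.$$

*Proposition 5:* Suppose the game has an NE. Every asynchronous iteration of $\Phi^a$ from a positive vector converges to the same $a$-equilibrium $\mathbf p^a$, and

$$c_k(\mathbf p^a)\le a\,c_k(\mathbf p^N)\ \text{ for all }k,\qquad\Gamma(\mathbf p^a)\le\frac a{a-1}.$$

Conversely, for each $g<a/(a-1)$, there is a two-link network with $\lambda=\theta=0$ in which every $a$-equilibrium has Pareto gap greater than $g$.

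*Proof:* See Appendix D. ∎

## V. NUMERICAL RESULTS

Table I evaluates the closed-form bounds; no simulation is involved. For $S=1-e^{-\delta\gamma}$ and $\lambda=0$, (11) equals $\theta/[\theta+(1-\theta)\ln(1-\theta)]$. This diverges as $\theta\to0$, whereas a feasible limit of Algorithm 1 always has gap one. At strict targets the improvement common to all links is small, although by Remark 3 the improvement in total cost can still be unbounded.

TABLE I. WORST-CASE FACTORS

| $\theta$ | Pareto gap of the NE | $\Lambda$ | $\kappa(\Lambda)$ |
|---|---|---|---|
| 0.1 | 19.3 | 1 | 1 |
| 0.5 | 3.26 | 2 | 1.06 |
| 0.9 | 1.34 | 4 | 1.26 |
| 0.99 | 1.05 | 10 | 1.86 |

## VI. CONCLUSIONS

Under strict concavity and the elasticity condition of [1], treating interference as self-interference gives a globally convergent algorithm whose feasible limits are weakly Pareto optimal. It needs no additional feedback, and any anonymous local rule with the same efficiency must agree with it. A feasible limit minimizes an explicit weighted cost in reciprocal networks. Individual links may lose relative to the NE, and Proposition 5 gives the exact worst-case price of limiting their incentive to deviate.

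## APPENDIX A
## PROOF OF LEMMA 2

The convergence argument follows [13]. Put $\mathbf y=\ln\mathbf p$ and $\mathcal F_k(\mathbf y)=\ln f_k(I_k(e^{\mathbf y}))$, and use the maximum norm. If $\|\mathbf y-\mathbf y'\|=\ln t>0$, the corresponding interference powers differ by a factor of at most $t$. Two-sided scalability, applied in both directions, gives

$$\|\mathcal F(\mathbf y)-\mathcal F(\mathbf y')\|<\|\mathbf y-\mathbf y'\|. \tag{13}$$

Let $I_{\max}$ be the interference when all links use maximum power. If $I\le I_{\max}$ and $\bar p(I)\le P_{\max}$, then (5) gives

$$\bar p(I)\ge\frac{\sigma^2P_C\,\eta(\alpha P_{\max}/\sigma^2)}{\sigma^2+\phi P_{\max}+I_{\max}}>0.$$

Thus $\mathcal F$ maps a compact box into itself. Brouwer's theorem gives a fixed point $\mathbf y^\circ$, which is unique by (13).

By (13), asynchronous iterates remain in the initial ball around $\mathbf y^\circ$. Let $d$ be the limit superior of their distance from $\mathbf y^\circ$, and suppose $d>0$. By compactness and (13), the maximum $m$ of $\|\mathcal F(\mathbf y)-\mathbf y^\circ\|$ over the closed ball of radius $d$ satisfies $m<d$. For any $\epsilon>0$, all sufficiently late measurements are taken within distance $d+\epsilon$. All sufficiently late coordinates are therefore within $m+\epsilon$ of those of $\mathbf y^\circ$. This gives $d\le m$, a contradiction.

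Let $\mathbf p=e^{\mathbf y^\circ}$ and $t=\max_kp_k/p_k^N$. If $t>1$, then

$$p_k\le N_k(I_k(\mathbf p))\le N_k(tI_k(\mathbf p^N))<tp_k^N$$

for all $k$, which is impossible. Hence $\mathbf p\le\mathbf p^N$.

If $\mathbf p^N$ is feasible, it follows that $P_{\max,k}$ is admissible against $I_k(\mathbf p)$. By (6), so is every power between $\Phi_k(I_k(\mathbf p))$ and $P_{\max,k}$, including $p_k$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

Take $\alpha=1$ and $\phi=\lambda=\theta=0$, and put $P=P_C+\rho$. Along a ray, the cost is a positive affine function of $t$ divided by a positive concave one. Every stationary point is therefore a global minimizer. Since $T=p/\gamma$, stationarity reads

$$p^2=\sigma^2\gamma\,\eta(\gamma)(p+P).$$

Let $u(\gamma)$ be the unique positive root, which is continuous in $\gamma$. Define

$$h(\gamma)=u\,(u/\gamma-\sigma^2)=\sigma^2[\eta P-(1-\eta)u].$$

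As A2 fails, there are $\gamma_1<\gamma'$ with $\eta(\gamma_1)<\eta(\gamma')$. At both points $u\to0$ as $\sigma\to0$. Fix $\sigma$ so small that $0<h(\gamma_1)<h(\gamma')$.

Now $h(\gamma)>0$ means $u>\sigma^2\gamma$, which is equivalent to $\sigma^2\gamma<\eta(\sigma^2\gamma+P)$. This holds exactly when $(\sigma^2\gamma+P)/S(\gamma)$ has a negative derivative. That function tends to infinity by A1, so $h\le0$ somewhere beyond $\gamma'$. Hence some $\gamma_2>\gamma'$ has $h(\gamma_2)=h(\gamma_1)$.

Set $p_k=u(\gamma_k)$, let both cross gains equal $\beta=h(\gamma_1)/(p_1p_2)$, and take $P_{\max}\ge\max\{p_1,p_2\}$. Then $\sigma^2+\beta p_{3-k}=p_k/\gamma_k$, so $(p_1,p_2)$ is a Kantian equilibrium with SINRs $\gamma_1\ne\gamma_2$. By symmetry $p_1\ne p_2$, and $(p_2,p_1)$ is a second one. ∎

## APPENDIX C
## PROOF OF PROPOSITION 4

A link with $I_k=0$ is isolated, by the assumption on the gains. It already has its least possible cost and can be omitted.

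*1) A bound for one link:* Logarithmic variables are used, as is customary in power control [16]. The derivatives of $-\ln S$ and $-\ln(S-\lambda)$ in $\ln\gamma$ are $-\eta$ and $-\eta S/(S-\lambda)$. Both are non-decreasing. So $c$ is a sum of three log-convex functions of $(\ln p,\ln\gamma)$, and is itself log-convex.

Let $(p,I)$ and $(q,J)$ be the pairs of one link at $\mathbf p^\star$ and $\mathbf q$. Unmarked quantities refer to $(p,I)$. Set

$$y=\ln\frac qp,\qquad x=\ln\frac{\gamma(q,J)}{\gamma},\qquad v=\ln\frac{J/q}{I/p}.$$

Since $e^{-x}=(\sigma^2e^{-y}+\phi p+Ie^v)/T$, Jensen's inequality gives $-x\ge(Iv-\sigma^2y)/T$. Let $\tilde M=M\max\{1,G\}$. If $\tilde M>M$, then $x\ge0$ by (8). Log-convexity and (4) therefore give

$$Sc\,\ln\frac{c(q,J)}{c}\ \ge\ py-Mx\ \ge\ py-\tilde Mx\ \ge\ \Big(p-\frac{\sigma^2\tilde M}{T}\Big)y+\frac{\tilde MI}{T}v.$$

The coefficient of $y$ vanishes if $G\ge1$. If $G<1$, it is negative and $y\le0$ by (8). Since $w=pTS/\tilde M$, it follows that

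$$c(q,J)\ge c\,e^{bv},\qquad b=\frac{\tilde MI}{TSc}=\frac{pI}{wc}. \tag{14}$$

If $S>\theta$, then $\tilde M=M$, and

$$b\le\eta\,\frac{p+H}{p+L}\le\frac{\eta S}{S-\lambda}=\frac{\gamma S'}{S-\lambda}.$$

This gives $B=1$ under the conditions in 2). These hold for $\lambda=\theta=0$ because $\eta<1$.

*2) A bound for two links:* For $\Lambda>1$, differentiation shows that $(1-s+s\Lambda)\Lambda^{-s}$ attains its maximum $\kappa(\Lambda)$ over $s\in[0,1]$ at

$$s_0=\frac1{\ln\Lambda}-\frac1{\Lambda-1}\in(0,1).$$

The same expression is non-decreasing in $\Lambda\ge1$. This yields Specht's inequality: $sX+(1-s)Y\le\kappa(\Lambda)X^sY^{1-s}$ for positive $X,Y$ with $1/\Lambda\le X/Y\le\Lambda$.

Given $b,b',z>0$, take $s=b'/(b+b')$. The arithmetic-geometric mean inequality gives $sXz^b+(1-s)Yz^{-b'}\ge X^sY^{1-s}$. Multiplying by $1/b+1/b'$ and using Specht's inequality,

$$\frac Xbz^b+\frac Y{b'}z^{-b'}\ge\frac1{\kappa(\Lambda)}\Big(\frac Xb+\frac Y{b'}\Big). \tag{15}$$

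*3) Summation:* Put $W_k=w_kc_k(\mathbf p^\star)$, $t_k=q_k/p_k^\star$, and $X_{k,j}=\beta_{k,j}p_k^\star p_j^\star$. Then

$$\sum_{j\ne k}X_{k,j}=W_kb_k,\qquad e^{v_k}=\sum_{j\ne k}\frac{X_{k,j}}{W_kb_k}\,\frac{t_j}{t_k}. \tag{16}$$

The function $z\mapsto z^{b_k/B}$ is concave. Apply Jensen's inequality to (16), and then (15) to each interacting pair with $z=(t_j/t_k)^{1/B}$. This gives

$$\sum_kW_ke^{b_kv_k/B}\ge\sum_k\sum_{j\ne k}\frac{X_{k,j}}{b_k}\Big(\frac{t_j}{t_k}\Big)^{b_k/B}\ge\frac1{\kappa(\Lambda)}\sum_kW_k.$$

By Bernoulli's inequality, $e^{b_kv_k}\ge1+B(e^{b_kv_k/B}-1)$. Together with (14), this proves (12).

If $\Lambda=1$, then $X_{k,j}=X_{j,k}$. By (14), (16), and the concavity of the logarithm,

$$\sum_kW_k\ln\frac{c_k(\mathbf q)}{c_k(\mathbf p^\star)}\ge\sum_k\sum_{j\ne k}X_{k,j}\ln\frac{t_j}{t_k}=0.$$

This completes the proof of 1).

*4) Sharpness:* For $\Lambda>1$, take two links with $\alpha=P_{\max}=1$, $\phi=\lambda=\theta=0$, and $\sigma^2=\epsilon^2<1$. Let $\beta_{1,2}=\Lambda$, $\beta_{2,1}=1$, and $S_k=\gamma^{\eta_k}$ with $\eta_1=1-s_0$ and $\eta_2=s_0$. Choose $P_{C,k}$ and $\rho_k$ so that

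$$\epsilon+P_{C,k}+\rho_k=(\epsilon+\beta_{k,3-k})/\eta_k.$$

By (5), $\mathbf p^\star=(\epsilon,\epsilon)$. As $\epsilon\to0$, $W_k/\epsilon^2\to\beta_{k,3-k}/\eta_k$. For $\mathbf q=(\epsilon,\epsilon/\Lambda)$, the ratios $c_k(\mathbf q)/c_k(\mathbf p^\star)$ tend to $\Lambda^{-\eta_1}$ and $\Lambda^{\eta_2}$. The weighted sum at $\mathbf p^\star$ divided by that at $\mathbf q$ thus tends to $(1-s_0+s_0\Lambda)\Lambda^{-s_0}=\kappa(\Lambda)$. ∎

## APPENDIX D
## PROOF OF PROPOSITION 5

The function $(a-1)p/L(\gamma)$ is strictly increasing in $p$ and non-decreasing in $\gamma$. At fixed $I$, it runs from zero to infinity over the powers with $S>\lambda$. As for $\bar p^N$ in Lemma 1, $U$ is therefore well defined and two-sided scalable. Lemma 2 applies to $\Phi^a$ and gives a feasible limit $\mathbf p^a\le\mathbf p^N$. Consider the pair $(p,I)$ of one link at this limit.

If $p=N(I)$, the link plays its best response. Otherwise $U(I)\le p<N(I)$, so $L\le(a-1)p$ and $c\le ap/S$. At fixed $I$, the ratio $p/S$ increases in $p$ because $\eta<1$. The best response therefore costs at least $p/S\ge c/a$, and $\mathbf p^a$ is an $a$-equilibrium. Against $I_k(\mathbf p^a)$, the power $p_k^N$ is admissible and costs at most $c_k(\mathbf p^N)$. Hence $c_k(\mathbf p^a)\le a\,c_k(\mathbf p^N)$.

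If $p=\Phi(I)$, then $r=1$. Otherwise $\Phi(I)<p\le U(I)$, so $p/L\le1/(a-1)$. Lemma 3 and (10) give $\Gamma(\mathbf p^a)\le a/(a-1)$.

For the converse, take two identical links with $S=1-e^{-\gamma}$, $\alpha=P_C+\rho=1$, and $\phi=\lambda=\theta=0$. Let $P_{\max}=n$, $\sigma^2=n^2$, and both cross gains equal $n^4$. Every SINR is at most $1/n$. So, uniformly over feasible vectors as $n\to\infty$,

$$c_k(\mathbf p)=(1+o(1))\,(1+1/p_k)(n^2+n^4p_{3-k}).$$

At an $a$-equilibrium, the deviation to $P_{\max}$ shows that $1+1/p_k\le a+o(1)$. Hence $p_k\ge1/(a-1)-o(1)$ for both links. Scaling both powers by $1/n$ then gives

$$\frac{c_k(\mathbf p/n)}{c_k(\mathbf p)}=(1+o(1))\,\frac{1+p_k/n}{1+p_k}\cdot\frac{n^3+n^4p_{3-k}}{n^2+n^4p_{3-k}}\le\frac{a-1}a+o(1).$$

For large $n$, every $a$-equilibrium thus has $\Gamma>g$. ∎

## REFERENCES

[1] A. Zappone, L. Sanguinetti, and M. Debbah, "Energy-delay efficient power control in wireless networks," arXiv:1711.00962, 2017.

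[2] A. Zappone, L. Sanguinetti, G. Bacci, E. Jorswieck, and M. Debbah, "Energy-efficient power control: A look at 5G wireless technologies," arXiv:1503.04609, 2015.

[3] C. U. Saraydar, N. B. Mandayam, and D. J. Goodman, "Efficient power control via pricing in wireless data networks," *IEEE Trans. Commun.*, vol. 50, no. 2, 2002.

[4] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[5] Y. Su and M. van der Schaar, "Linearly coupled communication games," arXiv:0908.1613, 2009.

[6] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, vol. 52, no. 5, 2014.

[7] M. Le Treust and S. Lasaulce, "A repeated game formulation of energy-efficient decentralized power control," arXiv:1007.5004, 2010.

[8] J. E. Roemer, "Kantian equilibrium," *Scand. J. Econ.*, vol. 112, no. 1, 2010.

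[9] I. Sloev and G. Lianos, "The full Pareto frontier as Kantian equilibria," arXiv:2605.19548, 2026.

[10] I. Kordonis, "A model for partial Kantian cooperation," arXiv:1609.01921, 2016.

[11] R. Bharadwaj, S. Gujar, and Y. Narahari, "Kant-Q: A Q-learning algorithm for Kantian equilibrium in symmetric Markov games," arXiv:2611.34536, 2026.

[12] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[13] C. W. Sung and K.-K. Leung, "A generalized framework for distributed power control in wireless networks," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[14] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, vol. 67, no. 2, 2003.

[15] W. Specht, "Zur Theorie der elementaren Mittel," *Math. Z.*, vol. 74, 1960.

[16] M. Chiang, P. Hande, T. Lan, and C. W. Tan, "Power control in wireless cellular networks," *Found. Trends Netw.*, vol. 2, no. 4, 2008.
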